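# Optimistic Acquisition Can Be Worse Than Ignoring the Kernel, at Every Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization selects queries by maximizing an acquisition function of a Gaussian process (GP) posterior, or by sampling from the associated Boltzmann distribution. We prove that a broad class of such rules is polynomially suboptimal in the worst case over kernels, however it is tuned. A rule in the class draws each batch i.i.d. and never favors a point over one that has both a larger posterior standard deviation and a larger upper confidence bound (UCB) of some fixed positive width. This covers UCB with widths bounded away from zero and expected improvement over the best posterior mean, maximized or sampled at any data-dependent temperature.

Consider $N$ evaluations in batches of $B$, an exact GP with noise level $\nu\le1$, and a large $K$ with $(\log N)^{20}\le K\le (N/B)^{1/14}$. We construct a kernel on a fixed set of at most $K$ points on which every rule in the class has regret $\tilde\Omega(\nu K^{2/3}\sqrt N)$, in the worst case over the unit ball of the kernel's Hilbert space and $\nu$-sub-Gaussian noise. If $B\ge\nu^2K^7$, the bound rises to $\tilde\Omega(\nu K^{3/4}\sqrt N)$, and the exponent $3/4$ is sharp. An algorithm that ignores the kernel has regret $\tilde O(\nu\sqrt{KN}+K+B)$.

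## 1 Introduction

Most Bayesian optimization (BO) algorithms fit one GP to all observations, score each candidate by its posterior mean and standard deviation, and query where the score is high. A basic question is whether this recipe can attain optimal regret, given the best acquisition function and the best tuning.

For objectives in a reproducing kernel Hilbert space (RKHS), the standard bound for GP-UCB is $\tilde O(\gamma_N\sqrt N)$, where $\gamma_N$ is the maximum information gain [2, 3]. Algorithms that split their data achieve $\tilde O(\sqrt{\gamma_NN})$ on finite domains [4, 5]. Vakili, Scarlett and Javidi [6] asked whether tighter confidence intervals would close this gap.

Boltzmann sampling offers another possible way to close it. Instead of maximizing the acquisition $\alpha$, one draws queries with probability proportional to $e^{\lambda\alpha}$ [7]. The B3O framework of Bloor, Xu, Stojic and Picheny [1] builds large batches from independent draws of this kind. Its authors show that, for $B=1$ and a growing $\lambda$, sampling retains the GP-UCB bound. They leave the analysis of larger batches and the adaptive choice of $\lambda$ open. Sampling makes the design a smoother function of the noise, so one might hope that the right acquisition and temperature remove the cost of adaptivity altogether.

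Earlier negative results do not rule this out. Lattimore [8] and Hu and Simchi-Levi [9] show that confidence intervals must be wide under specially constructed designs, which a BO algorithm need not follow. Wang and Zhang [10] bound the regret of GP-UCB from below for prescribed schedules that satisfy a uniform confidence assumption. Ben Yahmed et al. [11] exhibit a failure of LinUCB with a small radius, and Hamidi and Bayati [12] a failure of uninflated linear Thompson sampling. Lattimore and Szepesvári [13] show that optimism is suboptimal in the instance-dependent sense.

We give minimax lower bounds that hold for a whole class of acquisitions and for all temperatures at once (Table 1). The contributions are:

1. **Class:** We isolate one monotonicity property shared by UCB, expected improvement, their Boltzmann versions and their mixtures. Subject to this property, a rule may use the kernel and the entire history in any way.
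2. **Lower bounds:** In the range of $K$ stated above, every such rule has worst-case regret $\tilde\Omega(\nu K^{2/3}\sqrt N)$ on a fixed domain of at most $K$ points. If the batch is large or the noise is small, in the sense that $B\ge\nu^2K^7$, the bound is $\tilde\Omega(\nu K^{3/4}\sqrt N)$. At long horizons both are polynomially worse than ignoring the kernel.
3. **Sharpness:** A short complementary analysis of Boltzmann sampling from UCB shows that the exponent $3/4$ cannot be raised.

**Table 1:** Scope of related lower bounds.

| Result | Quantity | Applies to | Kernel |
|---|---|---|---|
| [8, 9] | confidence width | a constructed design | linear or constructed |
| [10] | regret | GP-UCB with prescribed valid widths | Matérn |
| [11, 12] | regret | one algorithm with too little exploration | linear |
| **Theorem 1** | regret | all rules in Definition 1 | constructed, on a fixed finite domain |

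## 2 Problem Formulation

We maximize $f$ over a finite set $\mathcal X$ with at most $K$ points. In each of $T$ rounds the algorithm chooses $B$ points $x_{t,b}$ and observes $y_{t,b}=f(x_{t,b})+\epsilon_{t,b}$. Write $N=TB$ and $\ell=\log N$. The regret is
$$R=\sum_{t=1}^T\sum_{b=1}^B\Big(\max_x f(x)-f(x_{t,b})\Big).$$
The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors, and $c,C$ denote positive absolute constants.

**Assumption 1.** The kernel satisfies $k(x,x)\le1$, and $\|f\|_k\le1$. The noise variables are independent, centered and $\nu$-sub-Gaussian, where $0<\nu\le1$.

## 3 Bayesian Optimization Background

### 3.1 Probabilistic Model

The surrogate is the exact zero-mean GP with kernel $k$ and noise variance $\nu^2$. Its posterior mean and standard deviation after $t$ rounds are $\mu_t$ and $\sigma_t$. When the kernel matrix is invertible, the posterior density of $g\in\mathbb R^{\mathcal X}$ is proportional to
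$$\exp\Big(-\tfrac12\|g\|_k^2-\tfrac1{2\nu^2}\sum_{\text{data}}(y-g(x))^2\Big).$$

### 3.2 Acquisition Functions and Batches

The UCB acquisition of width $\beta$ is $\mu_t+\beta\sigma_t$. Expected improvement (EI) over an incumbent $\eta_t$ is $\mathbb E(\mu_t+\sigma_tZ-\eta_t)_+$ with $Z$ standard normal [14], and LogEI is its logarithm.

A *sampling rule* chooses a distribution $p_t$ on $\mathcal X$ after round $t$, possibly using internal randomness, and draws the next batch i.i.d. from $p_t$. Boltzmann sampling takes $p_t\propto\exp(\lambda_t\alpha_t)$. Ordinary sequential BO is the case where $B=1$ and $p_t$ is supported on maximizers of $\alpha_t$.

## 4 Optimistic Sampling Rules

**Definition 1.** Let $\beta>0$. A sampling rule is *$\beta$-optimistic* if $p_t(x')\ge p_t(x)$ whenever
$$\sigma_t(x')>\sigma_t(x)\quad\text{and}\quad\mu_t(x')+\beta\sigma_t(x')>\mu_t(x)+\beta\sigma_t(x).$$

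A $\beta$-optimistic rule is also $\beta'$-optimistic for $0<\beta'\le\beta$. The definition does not require any confidence bound to be valid.

**Examples.** The following rules are optimistic.

- UCB with any data-dependent width of at least $\beta$, maximized or sampled at any data-dependent $\lambda_t\ge0$.
- EI and LogEI with $\eta_t\ge\max\mu_t$, maximized or sampled in the same way, with $\beta=\sqrt{2/\pi}$. For $z=(\mu-\eta)/\sigma\le0$ we have $\partial_\sigma\mathrm{EI}/\partial_\mu\mathrm{EI}=\varphi(z)/\Phi(z)\ge\sqrt{2/\pi}$. Hence EI does not decrease when $(\mu,\sigma)$ moves in the direction $(-\beta,1)$.
- Uniform sampling and uncertainty sampling, over $\mathcal X$ or over a superlevel set of such a UCB.
- Any mixture of these rules, with weights that depend on the history.

**Exclusions.** The definition does not cover Thompson sampling, purely greedy steps, or batches whose points are coordinated.

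**A baseline that ignores the kernel.** Phased elimination [15] evaluates each surviving point $4^q$ times in phase $q=0,1,\dots$, filling the last batch with survivors. It then discards the points whose phase average trails the best by more than $C\nu2^{-q}\sqrt\ell$. With high probability the optimum survives, and the points used in phase $q\ge1$ have gap $O(\nu2^{-q}\sqrt\ell)$. Phase $q$ has at most $K4^q+B$ evaluations, so
$$R=\tilde O\big(\nu\sqrt{KN}+K+B\big).\tag{1}$$

## 5 Regret Analysis

This section states the lower bounds and shows that the larger exponent is sharp. The hard kernel is fixed before the rule is chosen, and the rule may know it.

**Proof outline.** A rule with small regret must evaluate bad points less often than good ones. Unlucky observations are then corrected less often than lucky ones, so sample means are biased downward [16, 17]. We use a kernel under which the value at the optimum is a normalized sum of $D$ other values. This multiplies the bias by $\sqrt D$ while leaving the standard deviation at the same scale. Similar amplification appears in [8, 12, 18].

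There are two difficulties. First, the optimum is always available, and direct evaluations would repair its estimate. We therefore keep its acquisition value low whenever it begins to get ahead of the other points, using groups of points at many depths below the optimum. Second, a history-dependent rule might try to create a compensating upward bias. To exclude this, we sort each group by its numbers of evaluations. Optimism forces each overtaking move in this order to have a favorable sign, and what remains is a martingale.

**Theorem 1.** *There is an absolute constant $K_0$ with the following property. Let $\beta>0$, $0<\nu\le1$, $K\ge\max\{K_0,\ell^{20}\}$ and $N\ge BK^{14}$. Let the noise be Gaussian with standard deviation $s=\nu\min\{1,\beta/\ell^8\}$. In each case below there is a kernel on at most $K$ points such that, for every $\beta$-optimistic rule, some $f$ satisfying Assumption 1 gives the stated bound with probability at least $1-1/N$.*

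*(a) With no further condition, $R\ge sK^{2/3}\sqrt N/\ell^4$.*

*(b) If $B\ge\nu^2K^7$, then $R\ge sK^{3/4}\sqrt N/\ell^4$.*

For fixed $\beta$, the true noise level $s$ is below the surrogate's level $\nu$ by a polylogarithmic factor, as Assumption 1 permits. For $\beta\ge\ell^8$ the two levels coincide.

**Theorem 2.** *Let $\beta>0$ and $\omega=\ell^3K^{1/4}(\beta+\ell^2)$, and let $N$ exceed an absolute constant. There is a deterministic schedule $\lambda_t$ such that, under Assumption 1, the rule $p_t\propto\exp(\lambda_t(\mu_t+\beta\sigma_t))$ satisfies*
$$R\le C\big(\nu\omega\ell\sqrt{KN}+K\omega^2+B\big)$$
*with probability at least $1-3/N$.*

Fix $\beta$, assume the conditions of Theorem 1(b), and let $N\ge(B+K)^2/\nu^2$. The two theorems show that the best worst-case regret of a $\beta$-optimistic rule is $\nu K^{3/4}\sqrt N$ up to logarithms. This exceeds (1) by a factor $K^{1/4}$. The conditions hold for large batches, for example $\nu=1$, $B=K^7$, $N=K^{21}$. They also hold for sequential optimization with small noise, for example $B=1$, $\nu=K^{-7/2}$, $N=K^{14}$.

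Since $\gamma_N\le\frac K2\log(1+N/\nu^2)$, part (a) with $B=\nu=1$ already shows that no $\beta$-optimistic rule has regret $\tilde O(\sqrt{\gamma_NN})$ for all kernels on finite domains.

## 6 Conclusion and Future Work

Within the class of optimistic rules, no choice of acquisition, width or temperature gives minimax regret for all kernels. A kernel whose unit ball contains the objective can turn many small selection biases into a large error at the optimum. When $B\ge\nu^2K^7$, the resulting exponent is exactly $3/4$ over the range of horizons above.

For $B=\nu=1$ we only locate the exponent between $2/3$ and $3/4$. Our kernels are constructed for the purpose, so the results say nothing about Matérn or squared exponential kernels in fixed dimension. We have not optimized the polynomial conditions, and they lie far beyond practical problem sizes. The argument also leaves open whether greedy steps or coordinated batches can avoid the lower bound.

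## Appendix A: Detailed Proofs for the Lower Bounds

Throughout this appendix $K$ is large. Hence so is $\ell\ge14\log K$, and a spare factor of $\ell$ absorbs any absolute constant.

### A.1 The Hard Instances

**Normalization.** Put $A=1$ in case (a) and $A=\max\{1,K^7/B\}$ in case (b). In both cases $\nu^2A\le1$. It suffices to prove the theorem for $s=\nu=1$ and $\beta=\ell^8$, with a kernel whose diagonal is at most $A$.

To see this, replace such an instance $(k,f,y)$ by $(\nu^2k,sf,sy)$. The RKHS norm is multiplied by $s/\nu\le1$. The regret and the posterior mean are multiplied by $s$, and the posterior standard deviation by $\nu$. A $\beta$-optimistic rule for the new instance is therefore $(\beta\nu/s)$-optimistic for the old one, and $\beta\nu/s\ge\ell^8$. From now on $s=\nu=1$, $\beta=\ell^8$ and $U=\mu+\beta\sigma$.

**Parameters.** Let $D=\lfloor K/(2\ell^2)\rfloor$. Put $\rho=D^{1/3}$ in case (a) and $\rho=D^{1/2}$ in case (b). Define
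$$\Delta=\frac1{\ell^2}\sqrt{\frac{D\rho}N},\qquad h_0=\frac N{K^4},\qquad\varepsilon=\ell^{-3},\qquad\Gamma=B+2\ell\sqrt N.$$
Then $K\le4\ell^2D$, $h_0\ge BK^{10}$ and $\Gamma\le h_0/K^2$. The depths and spreads of the groups are
$$\delta_r=\Delta\Big(1+\frac1{4\ell}\Big)^{r-1},\qquad\tau_r=\frac{\delta_r}{2\ell},\qquad r=1,\dots,J,$$
where $J$ is the first index with $\delta_J\ge\rho\Delta$. Thus $J\le\ell^2$, $\delta_J\le2\rho\Delta$ and $\delta_{r+1}=\delta_r+\tau_r/2$.

**Kernel.** The domain consists of groups $\mathcal X_1,\dots,\mathcal X_J$ of $D$ points each, a point $*$, and, in case (b) only, a calibration point $o$. For a vector $g$, write $\bar g_r=D^{-1/2}\sum_{i\in\mathcal X_r}g_i$. The kernel matrix is the inverse of the matrix of the positive definite form
$$\|g\|_k^2=\sum_xh_x^0g_x^2+Q(g),$$
where $h_x^0=h_0$ for $x\ne o$, $h_o^0=1/A$, and
$$\text{(a)}\quad Q(g)=2N\Big(\sum_r\bar g_r-\sqrt\rho\,g_*\Big)^2,\qquad\text{(b)}\quad Q(g)=2N\sum_r\big(\bar g_r-g_*-a_rg_o\big)^2.$$
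Here $a_r=2(\sqrt D\delta_r+\Delta)/\sqrt A$. Since $Q\ge0$, we have $k(x,x)\le1/h_x^0\le A$.

**Objective.** For a parameter vector $\theta$, set
$$f_*=L+\Delta,\qquad f_i=L-\delta_r+\theta_i\quad(i\in\mathcal X_r),\qquad f_o=-\sqrt A/2.$$
In case (b), $L=0$. In case (a), $L$ solves $\sqrt D\sum_r(L-\delta_r)=\sqrt\rho\,(L+\Delta)$, which gives $0<L\le3\rho\Delta$. At $g=f$, the linear forms inside $Q$ equal $\sum_r\bar\theta_r$ in case (a) and $\bar\theta_r$ in case (b).

Call $\theta$ *admissible* if the following hold in every group:

- $|\bar\theta_r|\le1/N$, and $|\theta_i|\le\ell\tau_r$ for all $i\in\mathcal X_r$.
- Each of the intervals $(-\infty,-2)$, $[-2,-1]$, $[-0.1,0]$ and $[0,\infty)$ contains at least $D/50$ of the numbers $\theta_i/\tau_r$.

For admissible $\theta$ and $x\neq o$, we have $|f_x|\le4\rho\Delta$. Also $Kh_0(4\rho\Delta)^2\le1/4$ and $Q(f)\le2J^2/N$. It follows that
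$$\|f\|_k\le1,\qquad h_0\tau_r^2\le1,\qquad h_0(L-\delta_r)^2\le1.$$
The point $*$ is optimal. Every other point has gap at least $\Delta$, and points of $\mathcal X_r$ have gap at least $\delta_r/2$.

**Prior.** Under $\mathbb P$, the $\theta_i$ are independent $\mathcal N(0,\tau_r^2)$ variables, conditioned on $|\bar\theta_r|\le1/N$ for every $r$. Let $\mathbb P_r$ be the same law without the conditioning in group $r$. That conditioning event has probability at least $1/(3N)$, so $\mathbb P\le3N\,\mathbb P_r$ as laws of the whole run. The kernel does not depend on $\theta$.

### A.2 The Sorted Order and the Good Event

We suppress the time $t$ when it is clear. Let $n_x$ be the number of evaluations at $x$, and let $W_x$ be the sum of their noise terms. Define the *clock* $c_x(t)=B\sum_{t'<t}p_{t'}(x)$, and set
$$h_x=h_x^0+n_x,\qquad v_x=\frac1{h_x},\qquad z_x=v_x(n_xf_x+W_x),\qquad V_r=\frac1D\sum_{i\in\mathcal X_r}v_i.$$
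Note that $V_r\ge1/(2N)$. For $i\in\mathcal X_r$, put
$$Y_i=\frac{n_i\theta_i+W_i}{n_i+\tau_r^{-2}}.$$
This is a function of the history. Under $\mathbb P_r$ and given the history, the $\theta_i$ in group $r$ are independent Gaussians with means $Y_i$ and variances $(n_i+\tau_r^{-2})^{-1}$.

**The sorted order.** We maintain an ordering of each group in which $c_i\le c_j+\Gamma$ whenever $i$ precedes $j$. Once $p_t$ is chosen, the clocks at time $t+1$ are known, and they satisfy this condition with $2\Gamma$ in place of $\Gamma$. Call a pair *inverted* if $i$ precedes $j$ and $c_i(t+1)>c_j(t+1)+\Gamma$. Before drawing the batch, swap inverted pairs one at a time until none remains.

A swap creates no new inverted pair. Indeed, if $x$ lies between $i$ and $j$, the updated clocks satisfy
$$c_j-c_x<c_i-c_x-\Gamma\le\Gamma,\qquad c_x-c_i<c_x-c_j-\Gamma\le\Gamma.$$
So the procedure terminates and preserves the $2\Gamma$ bound, and each swapped pair was already inverted before the first swap. Each swapped pair therefore satisfies
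$$p_t(i)>p_t(j),\qquad c_i(t)-c_j(t)>\Gamma-B=2\ell\sqrt N.\tag{2}$$

Let $F_{r,q}(t)$ be the sum of $Y_i(t)$ over the first $q$ points of group $r$ in the order at time $t$. Let $M_{r,q}(0)=0$. Define $M_{r,q}(t+1)-M_{r,q}(t)$ to be the sum of $Y_i(t+1)-Y_i(t)$ over the first $q$ points after the swaps.

**Lemma 1.** *With $\mathbb P$-probability at least $1-1/N$, the vector $\theta$ is admissible and the following hold for all $t,x,r,q$.*

1. *$|W_x|\le\ell\sqrt{n_x}$ and $|n_x-c_x|\le\ell\sqrt N$.*
2. *$\sum_{i\in\mathcal X_r}v_i(W_i-Y_i/\tau_r^2)\le\ell\sqrt{DV_r}$.*
3. *$|M_{r,q}|\le2\ell\sqrt{\Theta_r}$, where $\Theta_r=\tau_r^4\sum_{i\in\mathcal X_r}\min\{h_i,\tau_r^{-2}\}$.*
4. *In case (b), $n_o\ge B/K^2$ whenever $tB\ge K^2$.*

*Proof.* We bound each failure probability by $N^Ce^{-c\ell^2}$, under $\mathbb P$ or under the relevant $\mathbb P_r$. The inequality $\mathbb P\le3N\,\mathbb P_r$ and a union bound then prove the lemma.

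Admissibility follows from Gaussian tails and Hoeffding's inequality, since each of the four intervals has standard normal probability above $0.022$. Item 1 follows from Gaussian tails for the successive noise terms at each point, and from Azuma's inequality for the individual draws.

For item 2, we have $W_i-Y_i/\tau_r^2=n_i(Y_i-\theta_i)$. Under $\mathbb P_r$ and given the history, the sum is therefore a centered Gaussian with variance at most $\sum_iv_i^2n_i\le DV_r$.

For item 3, work under $\mathbb P_r$ and condition on the history and the next batch locations. The increments of the $Y_i$ are independent centered Gaussians, whose variances are the decrements of $(n_i+\tau_r^{-2})^{-1}$. The accumulated conditional variance of $M_{r,q}$ is thus at most
$$\sum_{i\in\mathcal X_r}\frac{n_i\tau_r^4}{1+n_i\tau_r^2}\le\Theta_r.$$
By Ville's inequality, for each fixed $a>0$ we have $a|M_{r,q}|\le(a^2\Theta_r+\ell^2)/2$ at all times, except with probability $2e^{-\ell^2/2}$. Since $\Theta_r/(D\tau_r^4)\in[h_0,2N]$, a grid of $O(\ell)$ dyadic values of $a$ always contains one with $a\sqrt{\Theta_r}\in[\ell,2\ell]$. This gives item 3.

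For item 4, assume admissibility and item 1, and consider a time with $n_o=0$ and $tB<K^2$. The variational formula for the posterior variance, applied with $g=f$, gives
$$\sigma_o^2=\sup_{g\neq0}\frac{g_o^2}{\|g\|_k^2+\sum_xn_xg_x^2}\ge\frac A8.$$
The normal equations give
$$\|\mu\|_k^2\le\sum_x(n_xf_x+W_x)\mu_x\le2\ell K^2h_0^{-1/2}\|\mu\|_k,$$
so $\|\mu\|_k\le1$. Hence $|\mu_o|\le\sqrt A$, while $|\mu_x|$ and $\sigma_x$ are at most $h_0^{-1/2}$ for $x\ne o$. The point $o$ has strictly the largest $\sigma$ and the largest $U$, so optimism forces $p_t(o)\ge1/K$.

If $B\ge K^2$, a Chernoff bound gives $n_o\ge B/(2K)$ after the first round, except with probability $e^{-K/8}$. If $B<K^2$, the probability that the assumed events hold and the first $\lceil K^2/B\rceil$ rounds all miss $o$ is at most $e^{-K}$. In that case one evaluation suffices for item 4. ∎

The rest of the argument is deterministic and takes place on the event of Lemma 1.

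### A.3 The Posterior

Call $i\in\mathcal X_r$ *regular* at time $t$ if $v_i\le400V_r$.

**Lemma 2.** *For every $x$, we have $\sigma_x^2\le v_x$, $|z_x-f_x|\le2\ell\sqrt{v_x}$ and $|\mu_x-f_x|\le3\ell\sqrt{Kv_x}$. For each group there are numbers $\xi_r,\zeta_r$ with $|\xi_r|\le5\ell^2/\sqrt{V_r}$ and $0\le\zeta_r\le1/(DV_r)$ such that*
$$\mu_i=z_i+\xi_rv_i,\qquad\sigma_i^2=v_i-\zeta_rv_i^2\qquad(i\in\mathcal X_r).\tag{3}$$
*Every regular point satisfies*
$$\sigma_i\ge(1-400/D)\sqrt{v_i},\qquad|U_i-f_i-\beta\sqrt{v_i}|\le\ell^3\sqrt{v_i}.\tag{4}$$

*Proof.* The posterior density is proportional to $e^{-H(g)/2}$, where
$$H(g)=\sum_xh_x(g_x-z_x)^2+Q(g).$$
Its covariance is therefore at most $\operatorname{diag}(v)$. The bound on $z_x-f_x=v_x(W_x-h_x^0f_x)$ follows from Lemma 1(1) and $h_x^0f_x^2\le1$. Since $\mu$ minimizes $H$,
$$\sum_xh_x(\mu_x-z_x)^2\le H(f)\le5\ell^2K.\tag{5}$$
This gives the bound on $\mu_x-f_x$.

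The form $Q$ depends on group $r$ only through $\bar g_r$. The conditional law of the group given $\bar g_r$ is thus the same as for independent $\mathcal N(z_i,v_i)$ variables. Under that law, $g_i$ has mean $z_i+v_i(\bar g_r-\bar z_r)/(\sqrt DV_r)$ and variance $v_i-v_i^2/(DV_r)$. The posterior variance of $\bar g_r$ lies in $[0,V_r]$. Averaging over $\bar g_r$ proves (3) and the range of $\zeta_r$.

By (5), $\xi_r^2DV_r\le5\ell^2K\le20\ell^4D$, which bounds $\xi_r$. For a regular point, $|\xi_r|v_i\le100\ell^2\sqrt{v_i}$ and $\zeta_rv_i\le400/D$. Since $400\beta/D\le1$, (4) follows. ∎

### A.4 Evaluation Counts Follow the Objective

**Crossings.** Let $i,j\neq o$, and suppose that $v_j>(1+\varepsilon)v_i$ at time $t$. Then there is an earlier time, called a *crossing*, at which
$$p(i)>p(j),\qquad1+\varepsilon/3\le v_j/v_i\le2.\tag{6}$$
Indeed, the ratio $(h_0+c_i)/(h_0+c_j)$ starts at 1. It agrees with $v_j/v_i$ up to a factor $1+O(K^{-2})$, and it changes by such a factor in each round. Take the start of the first round in which it rises above $1+\varepsilon/2$.

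Suppose that both points are regular at the crossing. Then $\sigma_j>\sigma_i$ by (4), so optimism implies $U_j\le U_i$. Using (4) again,
$$f_i-f_j\ge(\beta\varepsilon/8-2\ell^3)\sqrt{v_j}\ge\ell^4\sqrt{v_j}.\tag{7}$$
Since $v_j$ never increases, this inequality also holds at time $t$.

Call $i\in\mathcal X_r$ a *core* point if $\theta_i\ge-2\tau_r$.

**Lemma 3.** *At all times:*

1. *Every core point $j\in\mathcal X_r$ has $v_j\le100V_r$.*
2. *Suppose that $i$ and $j$ are both core, or that they lie in one group and one of them is core. If $v_j>(1+\varepsilon)v_i$, then $f_i-f_j\ge\ell^4\sqrt{v_j}$.*

*Proof.* We prove item 1 by induction on time. Let $j\in\mathcal X_r$ be core, and let $i\in\mathcal X_r$ have $\theta_i<-2\tau_r$. If $v_j>(1+\varepsilon)v_i$, the induction hypothesis makes both points regular at the earlier crossing. Then (7) gives $f_i>f_j$, which is false. So $v_i\ge v_j/2$ for at least $D/50$ points $i$, which proves item 1.

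For item 2, item 1 and (6) show that both points are regular at the crossing. Now apply (7). ∎

In each group, fix a point $j_r$ with $\theta_{j_r}\in[-\tau_r/10,0]$. Define
$$y_r=(1+\varepsilon)v_{j_r},\qquad G_r=\frac1D\sum_{i\in\mathcal X_r:\ \theta_i\le-\tau_r}(v_i-y_r)_+.$$
The quantity $G_r$ measures how far the low points of group $r$ have been left behind.

**Lemma 4.** *At all times and for all $r$,*
$$h_{j_1}\le\frac{102N}D,\qquad\frac{y_1}2\le y_r\le200V_r,\qquad V_r\le6y_1+300\sum_{q\le r}G_q.\tag{8}$$
*If $R<N\Delta/2$, then also*
$$V_r\ge\frac{D\delta_r}{2N\Delta}.\tag{9}$$

*Proof.* By Lemma 3, core points with $f_j\ge f_i$ satisfy $v_j\le(1+\varepsilon)v_i$. We use this repeatedly.

At least $D/50$ points of $\mathcal X_1$ have $\theta_i\ge0$, and one of them has $n_i\le50N/D$. Hence $h_{j_1}\le2(h_0+50N/D)\le102N/D$. The second claim follows from $f_{j_1}\ge f_{j_r}$ and Lemma 3(1).

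Among the at least $D/50$ points of $\mathcal X_r$ with $\theta_i\in[-2\tau_r,-\tau_r]$, choose one with $v_i\le y_r+50G_r$. If $r<J$, then $f_i\le f_{j_{r+1}}$, so
$$y_{r+1}\le(1+\varepsilon)^2(y_r+50G_r).$$
Since $(1+\varepsilon)^{2J}\le2$, iteration gives $y_r\le2y_1+100\sum_{q<r}G_q$.

Every $j\in\mathcal X_r$ with $\theta_j>-\tau_r$ has $v_j\le2v_i$, for the same point $i$. The remaining points contribute at most $y_r+G_r$ to $V_r$. Thus $V_r\le3y_r+101G_r$, which completes (8).

If $R<N\Delta/2$, then group $r$ receives at most $N\Delta/\delta_r$ evaluations. Jensen's inequality gives
$$1/V_r\le h_0+N\Delta/(D\delta_r)\le2N\Delta/(D\delta_r).\qquad∎$$

### A.5 The Sign of the Selection Bias

**Lemma 5.** *At all times and for all $r$,*
$$\bar z_r-\bar f_r\le C\ell\sqrt{V_r}-\frac{\sqrt D\,G_r}{4\tau_r}.$$

*Proof.* Fix $r$ and drop it from $\tau,y,V,G,\xi,\zeta,\Theta,F$ and $M$. All sums run over $\mathcal X_r$. We start from
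$$\sqrt D(\bar z_r-\bar f_r)=\sum_iv_i(W_i-h_0f_i).$$
The Cauchy–Schwarz inequality gives $|\sum_iv_ih_0f_i|\le\sqrt{DV}$. Together with Lemma 1(2), this yields
$$\sqrt D(\bar z_r-\bar f_r)\le2\ell\sqrt{DV}+\frac1{\tau^2}\sum_i(v_i-y)_+Y_i+\frac1{\tau^2}\sum_i\min\{v_i,y\}Y_i.\tag{10}$$
We will also use
$$\frac{|Y_i|}{\tau^2}\le\frac{\ell(n_i\tau+\sqrt{n_i})}{1+n_i\tau^2}\le\frac{2\ell}{\sqrt{v_i}}.\tag{11}$$

*Step 1: points left behind have negative $Y$.* Suppose that $v_i>y$. Lemma 3(2), applied to $j_r$ and $i$, gives $\theta_i\le-\ell^4\sqrt{v_i}$. Since $|\theta_i|\le\ell\tau$, we get $h_i\ge\ell^6\tau^{-2}\ge\ell^6h_0$. Hence $n_i\ge h_i/2\ge\tau^{-2}$ and $|W_i|\le\ell\sqrt{h_i}\le n_i|\theta_i|/2$. It follows that $Y_i\le\theta_i/4<0$, and so
$$\sum_i(v_i-y)_+Y_i\le-\tau DG/4.\tag{12}$$

*Step 2: a swap cannot increase the positive part of a prefix sum.* Consider a swap made after time $t$, in which $i$ precedes $j$. Counts and values of $Y$ are taken at time $t$. By (2) and Lemma 1(1), $p_t(i)>p_t(j)$ and $v_i<v_j$.

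Suppose first that $j$ is regular. On $(0,v_j]$ the derivative of $\sqrt{v-\zeta v^2}$ is at least $1/(4\sqrt{v_j})$. Therefore
$$\sigma_j-\sigma_i\ge\frac{v_j-v_i}{4\sqrt{v_j}}>0,$$
and optimism gives $U_j\le U_i$. Put $m=L-\delta_r$ and $a=\tau^{-2}-h_0\in[0,\tau^{-2}]$. Then $z_i=m-h_0mv_i+(1+av_i)Y_i$, so (3) gives
$$U_j-U_i=(1+av_i)(Y_j-Y_i)+(v_j-v_i)(aY_j-h_0m+\xi)+\beta(\sigma_j-\sigma_i).$$
By (11), Lemma 2 and $h_0m^2\le1$, we have $|aY_j-h_0m+\xi|\le C\ell^2/\sqrt{v_j}$. As $\beta=\ell^8$, the last two terms have a positive sum. Hence $Y_j<Y_i$, and the swap decreases every prefix sum that it changes.

Suppose instead that $v_j>400V$. After the swap, each changed prefix consists of $j$ and points that previously preceded $j$. By the $2\Gamma$ bound and Lemma 1(1), each such point $x$ has $h_x\le h_j+3\Gamma<2h_j$. Thus $v_x>200V\ge y$. By Step 1, the new prefix sum is negative.

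*Step 3: prefix sums are small.* Step 2 shows that
$$F_q(t+1)\le\max\{F_q(t),0\}+M_q(t+1)-M_q(t).$$
Since $F_q(0)=0$, induction gives $F_q(t)\le M_q(t)-\min_{t'\le t}M_q(t')$. The process $\Theta$ is nondecreasing, so Lemma 1(3) yields $F_q\le4\ell\sqrt\Theta$.

We claim that $\min\{h_i,\tau^{-2}\}\le4/y$ for every $i$. This is immediate if $v_{j_r}\le\tau^2$. Otherwise $f_i-f_{j_r}\le2\ell\tau<\ell^4\sqrt{v_{j_r}}$, and Lemma 3(2) gives $h_i\le(1+\varepsilon)h_{j_r}\le4/y$. Therefore
$$F_q\le8\ell\tau^2\sqrt{D/y}\qquad(1\le q\le D).\tag{13}$$

*Step 4: summation by parts.* Let $\pi(1),\dots,\pi(D)$ be the current order, and define
$$u_q=\min\{y,v_{\pi(1)},\dots,v_{\pi(q)}\}.$$
These weights are nonnegative, nonincreasing and at most $y$. Summation by parts and (13) give
$$\sum_qu_qY_{\pi(q)}\le8\ell\tau^2\sqrt{Dy}.$$

For $q'<q$ we have $h_{\pi(q')}\le h_{\pi(q)}+2\Gamma$. Hence $u_q$ differs from $\min\{v_{\pi(q)},y\}$ by at most $2v_{\pi(q)}/K^2$. By (11), replacing one set of weights by the other changes the sum by at most $4\ell\tau^2D\sqrt V/K^2$. Since $y\le200V$,
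$$\sum_i\min\{v_i,y\}Y_i\le C\ell\tau^2\sqrt{DV}.$$
Substituting this and (12) into (10) proves the lemma. ∎

### A.6 Proof of Theorem 1

We show that $R\ge N\Delta/2$ on the event of Lemma 1. Suppose otherwise. Then (9) holds at all times, and more than $N/2$ evaluations are made at $*$.

Write $j=j_1$. By (8), $h_*>(1+\varepsilon)h_j$ at time $T$. So there is a crossing (6) with $i=*$, and we work at that time. There we have
$$h_*\le2h_j\le\min\{4/y_1,\ 204N/D\},\qquad n_*\ge\varepsilon h_0/3\ge K^2.$$

*Step 1: the error at the optimum.* We prove that
$$\mu_*-f_*\le\ell^3\sqrt{v_*}-b,\tag{14}$$
where $b\ge0$ is defined below in each case.

In case (a), put $S=\sum_rV_r+1/(2N)$ and $P=h_*+\rho/S$. Integrating the groups out of the posterior leaves the quadratic
$$h_*(g_*-z_*)^2+\Big(\sum_r\bar z_r-\sqrt\rho\,g_*\Big)^2\Big/S.$$
Its minimizer is $\mu_*$, so
$$P(\mu_*-f_*)=h_*(z_*-f_*)+\frac{\sqrt\rho}S\sum_r(\bar z_r-\bar f_r+\bar\theta_r).$$
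Apply Lemmas 2 and 5, with $|\bar\theta_r|\le\sqrt{V_r}$. By the Cauchy–Schwarz inequality, the positive terms total at most $C\ell\sqrt{JP}$. Since $P\ge h_*$ and $J\le\ell^2$, we obtain (14) with
$$b=\frac{\sqrt{\rho D}}{4PS}\sum_r\frac{G_r}{\tau_r}.$$

In case (b), put $S_r=V_r+1/(2N)\le2V_r$ and $P=h_*+\sum_r1/S_r$. Integrating out the groups and differentiating in $g_*$ gives
$$P(\mu_*-f_*)=h_*(z_*-f_*)+\sum_r\frac{\bar z_r-\bar f_r+\bar\theta_r-a_r(\mu_o-f_o)}{S_r}.$$
Lemma 1(4) applies because $n_*\ge K^2$, and it gives $Ah_o\ge K^5$. Also $a_r\le6D\Delta/\sqrt A$. By Lemma 2,
$$a_r|\mu_o-f_o|\le\frac{18\ell D\Delta\sqrt K}{K^{5/2}}\le\frac1{\sqrt{2N}}\le\sqrt{V_r}.$$
After applying Lemma 5, the positive terms again total at most $C\ell\sqrt{JP}$. This gives (14) with
$$b=\frac{\sqrt D}{4P}\sum_r\frac{G_r}{\tau_rS_r}.$$

*Step 2: optimism requires $b$ to be small.* The point $j$ is regular, so (4) and (6) give $\sigma_j>\sqrt{v_*}\ge\sigma_*$. Since $p(*)>p(j)$, we must have $U_j\le U_*$. Combining this with (4), (6) and (14), as in (7), gives
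$$\ell^4\sqrt{v_j}+b\le f_*-f_j\le3\Delta.\tag{15}$$
In particular $y_1\le\Delta^2$. By (9),
$$V_J\ge\frac{D\rho}{2N}=\frac{\ell^4\Delta^2}2\ge12y_1.\tag{16}$$

*Step 3: small regret requires $b$ to be large.* In case (a), (8) and (16) give
$$\sum_rG_r\ge\frac1{600}\max_rV_r\ge\frac{cS}J.$$
Moreover $P\le204N/D+\rho/V_J\le CN/D$ and $\tau_r\le\rho\Delta$. Using $D=\rho^3$ and $N\Delta^2=D\rho/\ell^4$,
$$b\ge\frac{cD^{3/2}}{J\sqrt\rho\,N\Delta}=\frac{c\,\ell^4\Delta}J\ge c\,\ell^2\Delta.$$

In case (b), let $r$ be the first index with $V_r\ge12y_1$. It exists by (16). Then $V_q\le V_r$ for $q\le r$, and (8) gives $\sum_{q\le r}G_q\ge V_r/600$. Hence
$$\sum_q\frac{G_q}{\tau_qS_q}\ge\frac c{\delta_r}.$$
We also have $\delta_r\le CN\Delta y_1/D$. For $r>1$, this follows from $\delta_r\le2\delta_{r-1}$, (9) and $V_{r-1}<12y_1$. For $r=1$, it follows from $y_1\ge D/(102N)$. Finally, (8) gives $P\le CJ/y_1$. Therefore
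$$b\ge\frac{cD^{3/2}}{JN\Delta}=\frac{c\,\ell^4\Delta}J\ge c\,\ell^2\Delta.$$

Both cases contradict (15). On the event of Lemma 1 we conclude that
$$R\ge\frac{N\Delta}2=\frac{\sqrt{D\rho N}}{2\ell^2}.$$
Since $D\ge K/(4\ell^2)$, this is at least $K^{2/3}\sqrt N/\ell^4$ in case (a) and $K^{3/4}\sqrt N/\ell^4$ in case (b).

By averaging, there is a fixed $\theta$ for which the event of Lemma 1 has probability at least $1-1/N$. This $\theta$ is necessarily admissible, so $\|f\|_k\le1$. Undoing the normalization multiplies the regret by $s$. ∎

## Appendix B: Proof of Theorem 2

We compare the realized design with a design from a small deterministic family, in the spirit of the stability condition of Lai and Wei [19].

Divide $f$ and the observations by $\nu$, and the kernel by $\nu^2$. The noise level becomes 1 and the RKHS norm is unchanged. Let $d_x=\max f-f_x$ be the gaps in these units. The inverse temperatures below are divided by $\nu$ to return to the original units.

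**Schedule.** Let $t_0=\lceil K\omega^2/B\rceil$. Phase $q\ge0$ has $4^qt_0$ rounds, and hence $N_q=4^qt_0B$ evaluations. It uses the inverse temperature
$$\lambda^{(0)}=0,\qquad\lambda^{(q)}=\omega^{-1}\sqrt{N_q/K}\quad(q\ge1).$$
There are at most $\ell$ phases. In the original units, phase 0 costs at most $2(B+K\omega^2)$. We may therefore assume $T>t_0$, which implies $K\le N$.

**Reference counts.** If round $t+1$ lies in phase $q$, put
$$w_t(x)=\exp\big(\lambda^{(q)}(\mu_t(x)+\beta\sigma_t(x)-\max f)\big),\qquad w^{(q)}(x)=e^{-\lambda^{(q)}d_x},\qquad Z_t=\sum_xw_t(x).$$
Let $T_q(t)$ be the sum of $B/Z_{t'}$ over the rounds of phase $q$ completed by time $t$. For $t\ge t_0$, define
$$m_x(t)=\sum_q\lfloor T_q(t)\rfloor\,w^{(q)}(x),\qquad e_x(t)=\sqrt{m_x(t)}\,\big(\mu_t(x)-f_x\big).$$
Phase 0 ensures $m_x\ge\omega^2/2$. As long as all earlier $Z_{t'}$ are at least $1/2$, the vector $m$ belongs to a deterministic family of size at most $(2N+1)^\ell$. We use $n_x,c_x,W_x$ as in Appendix A. Operations on vectors are coordinatewise.

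**Error identity.** Write the kernel matrix as $\Phi\Phi^\top$, and write $f=\Phi\vartheta$ with $\|\vartheta\|_2\le1$. Put
$$\Psi=\operatorname{diag}(m)^{1/2}\Phi,\qquad\Pi=\Psi(I+\Psi^\top\Psi)^{-1}\Psi^\top,\qquad\chi=(n-m)/m.$$
Then $0\preceq\Pi\preceq I$. We have $\mu=\Phi\hat\vartheta$, where
$$(I+\Phi^\top\operatorname{diag}(n)\Phi)(\hat\vartheta-\vartheta)=\Phi^\top W-\vartheta.$$
Rearranging gives
$$e=\Pi(m^{-1/2}W)-\Pi(\chi e)-\Psi(I+\Psi^\top\Psi)^{-1}\vartheta.\tag{17}$$
The last term has Euclidean norm at most 1.

**Concentration.** For fixed $m$, each coordinate of $\Pi(m^{-1/2}W)$ is a sub-Gaussian martingale. Its variance proxy $\sum_{x'}\Pi_{xx'}^2n_{x'}/m_{x'}$ is at most 2 while $n\le2m$. It therefore stays below $\ell^2$ in absolute value during that time, except with probability $2e^{-\ell^4/4}$. We take a union bound over all coordinates and over the family of vectors $m$.

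Freedman's inequality, applied on dyadic ranges of $c_x$, also gives $|n_x-c_x|\le\ell\sqrt{c_x}+\ell^2$ for all $x$ and $t$. These two events hold together with probability at least $1-1/N$, and we work on their intersection.

**Induction.** We prove the following statements for $t_0\le t<T$, where round $t+1$ lies in phase $q$.

1. $\|\chi(t)\|_4\le1/2$.
2. $\|e(t)\|_4\le4K^{1/4}\ell^2$.
3. $|w_t-w^{(q)}|\le C\ell\,u_t\,w^{(q)}+N^{-3}$ for a nonnegative vector $u_t$ with $\|u_t\|_4\le C\ell^{-3}$. Consequently $1/2\le Z_t\le2K$.

For $t<t_0$, item 3 holds with $u_t=0$. Assume that it holds at all times before $t$.

Since $T_qw^{(q)}\le2m$, we have
$$\frac{|c-m|}m\le C\ell\sum_q\ \sum_{t'<t\text{ in phase }q}\frac{B/Z_{t'}}{T_q}\,u_{t'}+\frac{2\ell}m.$$
The weights in each nonempty inner sum add to 1. Minkowski's inequality bounds the 4-norm of the right side by $C/\ell$. The sampling error $(n-c)/m$ has 4-norm at most $CK^{1/4}\ell/\omega$. This proves item 1, and in particular $m/2\le n\le2m$.

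Next, $\|\Pi(\chi e)\|_4\le\|\chi e\|_2\le\|\chi\|_4\|e\|_4$. So (17) gives
$$\|e\|_4\le K^{1/4}\ell^2+\tfrac12\|e\|_4+1,$$
which proves item 2.

For item 3, every completed phase $q'$ has $T_{q'}\ge N_{q'}/(2K)=\omega^2(\lambda^{(q'+1)})^2/8$. Taking the last $q'<q$ with $\lambda^{(q')}d_x\le1$ gives
$$m_x\ge c\,\omega^2\min\{\lambda^{(q)},1/d_x\}^2.$$
Also $\sigma_t(x)^2\le1/n_x\le2/m_x$. Hence
$$\lambda^{(q)}|\mu_t(x)+\beta\sigma_t(x)-f_x|\le u_t(x)\,(1+\lambda^{(q)}d_x),\qquad u_t(x):=\frac{C(|e_x|+\beta)}\omega.$$
Item 2 gives $\|u_t\|_4\le C\ell^{-3}$. If $\lambda^{(q)}d_x\le6\ell$, exponentiating proves the required bound at $x$. Otherwise both $w_t(x)$ and $w^{(q)}(x)$ are at most $N^{-3}$. The bounds on $Z_t$ follow because $w^{(q)}\le1$, with equality at the optimum. This completes the induction.

**Regret.** While these bounds hold, a draw in phase $q\ge1$ has gap above $6\ell/\lambda^{(q)}$ with conditional probability at most $2KN^{-3}$. Outside a further event of probability $2/N$, no such draw occurs. Every phase that begins has $N_q\le4N$. In the original units,
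$$R\le2(B+K\omega^2)+6\nu\ell\sum_{q\ge1:\,N_q\le4N}\omega\sqrt{KN_q}\le C\big(B+K\omega^2+\nu\omega\ell\sqrt{KN}\big).\qquad∎$$
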